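\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\ep}{\varepsilon}

\title{Dense Hebbian networks at finite size:\\ a sharp representation theorem and a proof of the one-step ansatz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hebbian networks of $N$ neurons with interactions of even order $P\ge4$ and $K\sim\gamma N^{P-1}$ patterns. Assuming one step of replica symmetry breaking (1-RSB), Albanese, Alemanno, Alessandrelli and Barra computed the limiting pressure and found that of a $P$-spin glass. We remove the assumption and determine how accurate this representation is at finite size. At every positive temperature and load, the pressure of the network exceeds that of the associated spin glass by a term of order exactly $N^{1-P/2}$, whose coefficient is a mean Gram determinant of three replicas. For $P\ge6$ the two systems can be coupled so that the ratio of their partition functions tends to one and polynomially many of their replicas coincide.

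In the second part we prove the 1-RSB ansatz itself, without perturbing the Hamiltonian, wherever the optimal magnetization is unique and the Parisi measure has one atom or two stable atoms. There we compute the coefficient of the correction in closed form.
\end{abstract}

\section*{Introduction}

Since the work of Amit, Gutfreund and Sompolinsky \cite{AGS}, associative memories have been described as spin glasses: the retrieved pattern supplies a ferromagnetic signal, and the other patterns supply a quenched noise. In dense networks \cite{BV,Gardner,KH} the neurons interact in groups of $P$ and the number of patterns is of order $N^{P-1}$. The noise is then a sum of very many small terms, and one expects it to act as a Gaussian $P$-spin glass. We ask how far this identification can be pushed.

Our starting point is the main theorem of Albanese, Alemanno, Alessandrelli and Barra \cite[Theorem 2]{AAAB}. It assumes that the Mattis magnetization self-averages, and that the overlap of the neurons and that of the auxiliary Gaussian variables each concentrate on two values, with common weights. It concludes that the limiting pressure is the 1-RSB pressure of a $P$-spin glass with a ferromagnetic term. The assumption is not verified there, the finite-size remainders are not estimated, and the non-retrieved patterns are modelled by Gaussian tensors with independent entries.

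For the network with Boolean patterns, Bovier and Niederhauser \cite{BN} obtained the pressure at high temperature and as $P\to\infty$, and showed that for large $P$, in a range of parameters, overlaps are close to $0$ or $\pm1$. For $P=2$ the thermodynamic limit has recently been obtained \cite{BD,CCM,Ali}. For \emph{independent} non-Gaussian couplings, universality is known for the pressure \cite{CH,Chatterjee} and for Gibbs averages \cite{ACu,YTChen}. Those results do not apply here: Hebbian couplings are dependent, and a single pattern can contribute an extensive energy.

The paper is organized around three results. They hold both for the model solved in \cite{AAAB} and for the Boolean network of \cite{Gardner,BN}.
\begin{itemize}
\item Section \ref{s:exchange} contains the main result, Theorem \ref{t:main}, which needs no assumption on the phase. The pressures of the network and of its spin glass differ by a positive term of order exactly $N^{1-P/2}$. The joint laws of $\ln Z$, \emph{not divided by $N$}, and of $n$ replicas differ by $O(n^3N^{2-P/2})$.
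\item Section \ref{s:guerra} provides the leading-order information that we need afterwards: the limit of the pressure, and the absence of mixture states in equilibrium (Theorem \ref{t:macro}).
\item Section \ref{s:glass} derives the ansatz of \cite{AAAB} from a deterministic stability condition and evaluates the correction (Theorem \ref{t:rsb}). By results of Zhou \cite{Z1,Z2}, the condition holds in the non-retrieval region at all temperatures above the Gardner transition.
\end{itemize}

We use Lindeberg's exchange method, as in \cite{Chatterjee}, on whole patterns; expansions in a single pattern also appear in \cite{BN}. The step that gives the sharp rate is to leave the extensive part of every pattern in place, and to show by exchangeability that it barely interferes with the exchange. Section \ref{s:guerra} uses Guerra's bound \cite{Guerra} and treats the ferromagnetic term following W.-K.~Chen \cite{Chen14}; a reduction to finitely many patterns is made for $P=2$ in \cite{BD}. Section \ref{s:glass} follows Talagrand's route to Poisson--Dirichlet weights \cite{T00,Tbook}, through two-replica bounds and the Ghirlanda--Guerra identities \cite{GG,Pbook}. For Gaussian even-spin models the limiting overlap array has recently been studied by Aronow and Lopatto \cite{AL}. We do not use their results, and we claim no novelty for the Gaussian analogue of our overlap law.

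\section{Generalities}

Throughout, $P\ge4$ is even, $\beta,\gamma>0$ are fixed, $K/N^{P-1}\to\gamma$, and $N$ is large. We put
\[
\Sigma=\{-1,1\}^N,\qquad b=\beta/P!,\qquad \ep=N^{1-P/2},\qquad\text{so that}\quad K\ep^2\sim\gamma N .
\]
The parameter $\beta'$ of \cite{AAAB} is $2b$. Constants $c,C>0$ do not depend on $N$, and $\|\cdot\|$ is the maximum norm on $\Sigma$. An event is \emph{overwhelming} if its complement has probability $O(N^{-j})$ for every $j$.

\begin{definition}
For $H:\Sigma\to\mathbb R$ let $Z(H)=\sum_\sigma e^{H(\sigma)}$. We write $\omega_H$ for the average over independent replicas $\sigma^1,\sigma^2,\dots$ with law $e^H/Z(H)$, and $\langle\cdot\rangle=\E\,\omega_H(\cdot)$. The overlaps are $q_{rs}=\sigma^r\cdot\sigma^s/N$. The Mattis magnetization of a Boolean pattern $\xi^\mu\in\Sigma$ is $m_\mu=\xi^\mu\cdot\sigma/N$.
\end{definition}

For $x\in\Sigma$, the sum $N^{-P}\sum x_{i_1}\cdots x_{i_P}$ over ordered tuples of distinct indices depends only on $m=N^{-1}\sum_ix_i$. We call it $e_N(m)$. Clearly $|e_N(m)-m^P|\le C/N$.

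\begin{definition}
A dense network has Boltzmann exponent $H_N=\sum_{\mu=1}^KX^\mu$, with independent patterns of one of two kinds. Boolean patterns are uniform on $\Sigma$.
\begin{itemize}
\item In the \emph{tensor network} of \cite{AAAB}, only $\xi^1$ is Boolean, $X^1=bNm_1^P$, and for $\mu\ge2$
\[
X^\mu=b\ep(g_\mu^2-1),\qquad g_\mu(\sigma)=N^{-P/4}\sum_{i_1,\dots,i_{P/2}}\xi^\mu_{i_1\cdots i_{P/2}}\sigma_{i_1}\cdots\sigma_{i_{P/2}},
\]
with independent standard Gaussian entries. We set $d=2$.
\item In the \emph{Boolean network} of \cite{Gardner,BN}, all patterns are Boolean and $X^\mu=bNe_N(m_\mu)$. We set $d=P$.
\end{itemize}
The pressure is $\A_N=N^{-1}\E\ln Z(H_N)$. We also set
\[
v=d!\,\gamma b^2,\qquad \kappa=\big(d!/(d/2)!\big)^3 .
\]
\end{definition}

In the Boolean network any pattern can be retrieved, so the comparison model keeps an energy well around each of them.

\begin{definition}\label{d:ref}
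For $\mu\ge2$ let $Y^\mu$ be independent centered Gaussian fields, independent of the patterns, with the covariance of $X^\mu$. This covariance is $d!\,b^2\ep^2q_{12}^P$ in the tensor case and $d!\,b^2\ep^2e_N(q_{12})$ in the Boolean case. Put
\[
\delta=(2Pb)^{-1/(P-2)},\qquad a=b\delta^P/3,\qquad w(x)=\max\{0,\min(x,\,2x-2aN)\}.
\]
The \emph{wells} are $W^\mu=w(X^\mu)$ in the Boolean case and $W^\mu=0$ in the tensor case, and $U^\mu=X^\mu-W^\mu$. The \emph{associated spin glass} and its pressure are
\[
\widetilde H_N=X^1+\sum_{\mu\ge2}Y^\mu+\sum_{\mu\ge2}W^\mu,\qquad \widetilde\A_N=N^{-1}\E\ln Z(\widetilde H_N).
\]
\end{definition}

\begin{remark}
The field $\sum Y^\mu$ is a Gaussian $P$-spin Hamiltonian with covariance $Nvq_{12}^P+o(N)$. For the tensor network, $\widetilde H_N$ is thus the hard $P$-spin glass with ferromagnetic term that appears in \cite{AAAB}. For the Boolean network, $w$ is nondecreasing and $2$-Lipschitz, and
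\begin{equation}\label{e:well}
|m_\mu|\le\delta/2\ \Rightarrow\ W^\mu=0,\qquad\qquad |m_\mu|\ge\delta\ \Rightarrow\ W^\mu=X^\mu\ge2aN .
\end{equation}
Outside the retrieval region the wells can be dropped (Corollary \ref{c:bare}).
\end{remark}

\begin{lemma}\label{l:basic}
Drop the index $\mu\ge2$. The following hold uniformly in the configurations.
\begin{enumerate}
\item[(a)] $U\ge-C$ and $|U|+W=|X|$. For $j\ge1$, $\E|U|^je^{2|X|}+\E|Y|^je^{2|Y|}\le C_j\ep^j$.
\item[(b)] The joint moments of orders one and two of $U$ and $Y$ differ by $O(e^{-cN})$, and
\[
\E\, U(\sigma^1)U(\sigma^2)U(\sigma^3)=\kappa b^3\ep^3\big[(q_{12}q_{13}q_{23})^{P/2}+o(1)\big].
\]
\item[(c)] Let $M(\sigma)=\#\{\mu:W^\mu(\sigma)>0\}$. There are a constant $L$ and an overwhelming event $\Omega$ on which $\|M\|\le L$, all $\|Y^\mu\|\le1$, and $|\xi^\mu\cdot\xi^\nu|\le N^{3/4}$ for all Boolean patterns with $\mu\ne\nu$.
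\item[(d)] For every $I\subset\{2,\dots,K\}$ and $V\in\{U,W,Y\}$, $\E\|\sum_{\mu\in I}V^\mu\|^2\le CN^2$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{a:basic}.

\section{First step: exchange of the patterns}\label{s:exchange}

\subsection{The interpolation}

\begin{definition}
For disjoint sets $I,I'\subset\{2,\dots,K\}$ of sizes $k$ and $l$, with $k+l\ge K-2$, the interpolating exponent is
\[
H_{k,l}=X^1+\sum_{\mu\in I}X^\mu+\sum_{\mu\in I'}(Y^\mu+W^\mu).
\]
Its law depends only on $(k,l)$, and we write $Z_{k,l}$ and $\langle\cdot\rangle_{k,l}$ accordingly. The endpoints are $H_{K-1,0}=H_N$ and $H_{0,K-1}=\widetilde H_N$.

A \emph{test function of order $n\ge1$} is a function $F(x,\xi^1,\sigma^1,\dots,\sigma^n)$, of class $C^4$ in $x\in\mathbb R$, with $|\partial_x^iF|\le1$ for $0\le i\le4$. Inside $\omega_H$ it is always evaluated at $x=\ln Z(H)$. Finally, $Q$ is the $3\times3$ matrix $(q_{rs}^{P/2})_{r,s\le3}$.
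\end{definition}

\begin{proposition}\label{p:step}
Uniformly over $k+l=K-2$,
\begin{equation}\label{e:step1}
\E\ln Z_{k+1,l}-\E\ln Z_{k,l+1}=\frac{\kappa b^3\ep^3}{6}\big[\langle\det Q\rangle_{k,l}+o(1)\big]+O\Big(\frac{\ep\sqrt N}{l+1}\Big).
\end{equation}
For every test function of order $n$ with $n\ep\sqrt N\le1$, and with $C$ independent of $n$ and $F$,
\begin{equation}\label{e:step2}
\big|\langle F\rangle_{k+1,l}-\langle F\rangle_{k,l+1}\big|\le Cn^3\Big(\ep^3+\frac{\ep\sqrt N}{l+1}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $\Psi(H)=\ln Z(H)$ and $n=1$ for \eqref{e:step1}, and $\Psi(H)=\omega_H(F)$ for \eqref{e:step2}. Put $\Psi_j(H;V)=\partial_t^j\Psi(H+tV)|_{t=0}$. If $\phi$ depends on $\ln Z$ and on $r$ replicas, then
\[
\partial_t\,\omega_{H+tV}(\phi)=\omega_{H+tV}\Big(\phi\sum_{s\le r}V(\sigma^s)+(\partial_x\phi-r\phi)V(\sigma^{r+1})\Big).
\]
Hence, for $1\le j\le4$, $\Psi_j(H;V)$ is a linear combination of terms
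\begin{equation}\label{e:term}
\omega_H\big(\phi\,V(\sigma^{s_1})\cdots V(\sigma^{s_j})\big),\qquad s_1,\dots,s_j\le n+j,
\end{equation}
where $\phi=1$ or $\phi=\partial_x^iF$ with $i\le j$. The coefficients are deterministic and their moduli sum to at most $Cn^j$.

From now on $H=H_{k,l}$, and $X,U,W,Y$ belong to the missing index, so they are independent of $H$. We must compare $\E\Psi(H+W+V)$ for $V=U$ and for $V=Y$.

\emph{Expansion.} For both choices of $V$, all $j\ge1$ and $0\le t\le1$,
\begin{equation}\label{e:mom}
\E\,\omega_H(|V|^j)+\E\,\omega_{H+W+tV}(|V|^j)\le C_j\ep^j .
\end{equation}
Indeed, since $W+tU\ge-C$, we have $\omega_{H+W+tU}(|U|^j)\le C\omega_H(|U|^je^{|X|})$. By Jensen's inequality, $\omega_{H+W+tY}(|Y|^j)\le\omega_{H+W}(|Y|^je^{|Y|})\,\omega_{H+W}(e^{|Y|})$, and $Y$ is independent of $H+W$. Lemma \ref{l:basic}(a) and Cauchy--Schwarz now give \eqref{e:mom}. By Taylor's formula and H\"older's inequality,
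\begin{equation}\label{e:taylor}
\E\Psi(H+W+V)=\E\Psi(H+W)+\sum_{j=1}^3\frac{\E\Psi_j(H+W;V)}{j!}+O(n^4\ep^4).
\end{equation}
The term of order zero, which contains the possibly extensive effect of the well, is the same for $U$ and $Y$.

\emph{Removal of the well from the other terms.} Let $\rho=1-Z(H)/Z(H+W)\in[0,1)$. Since $W\ge0$, the Gibbs measure of $H+W$ dominates $1-\rho$ times that of $H$. So the two are within $\rho$ in total variation. Moreover $\omega_{H+W}(W=0)\le1-\rho$. On $\Omega$ we therefore have
\[
\rho\le\omega_{H+W}(W>0)\le e^2\,\omega_{H+W+Y}(W>0).
\]
The exponent $H+W+Y$ contains $l+1$ exchangeable pairs $(Y^\mu,W^\mu)$. By Lemma \ref{l:basic}(c),
\begin{equation}\label{e:rho}
\E\rho\le\frac{e^2\,\E\|M\|}{l+1}+\mathbb P(\Omega^c)\le\frac C{l+1}.
\end{equation}

Consider a term \eqref{e:term} with $j\le3$, under either $H$ or $H+W$. Replacing $V$ by $V1_{\{|V|\le\ep\sqrt N\}}$ changes its expectation by $O(\ep^4)$, by \eqref{e:mom} with a large exponent and Markov's inequality. After this truncation, pass from $H+W$ to $H$. The law of the replicas changes by at most $(n+3)\rho$ in total variation. The function $\phi$ changes by at most $\min\{2,-\ln(1-\rho)\}\le4\rho$. So the term changes by at most $Cn\rho(\ep\sqrt N)^j$. With \eqref{e:rho} and $n\ep\sqrt N\le1$, this gives
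\begin{equation}\label{e:remove}
\big|\E\Psi_j(H+W;V)-\E\Psi_j(H;V)\big|\le\frac{Cn^2\ep\sqrt N}{l+1}+Cn^3\ep^4,\qquad j=1,2,3 .
\end{equation}

\emph{Comparison of moments.} In $\Psi_j(H;V)$ the field $V$ is independent of $H$ and $\xi^1$, so it can be averaged first. By Lemma \ref{l:basic}(b), the terms $j=1,2$ agree for $U$ and $Y$ up to $O(n^2e^{-cN})$. The term $j=3$ vanishes for $Y$ and is $O(n^3\ep^3)$ for $U$. Together with \eqref{e:taylor} and \eqref{e:remove}, this proves \eqref{e:step2}.

For $\Psi=\ln Z$ we have $\Psi_3(H;U)=\omega_H(U^3)-3\omega_H(U^2)\omega_H(U)+2\omega_H(U)^3$. By Lemma \ref{l:basic}(b) its mean is
\[
\kappa b^3\ep^3\Big[\big\langle1-3q_{12}^P+2(q_{12}q_{13}q_{23})^{P/2}\big\rangle_{k,l}+o(1)\Big].
\]
By symmetry among the replicas the average equals $\langle\det Q\rangle_{k,l}$. This proves \eqref{e:step1}.
\end{proof}

\subsection{The representation theorem}

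The next lemma, proved in Appendix \ref{a:det}, shows that the leading term in \eqref{e:step1} never degenerates.

\begin{lemma}\label{l:det}
There is $c>0$ such that $c\le\langle\det Q\rangle_{k,l}\le1$ for all large $N$ and all $k,l$.
\end{lemma}

\begin{theorem}\label{t:main}
For both networks, every even $P\ge4$ and all $\beta,\gamma>0$,
\begin{equation}\label{e:main}
\A_N=\widetilde\A_N+\frac{\kappa\gamma b^3}{6}\,N^{1-P/2}\big(\Delta_N+o(1)\big),\qquad
\Delta_N=\frac1{K-1}\sum_{k+l=K-2}\langle\det Q\rangle_{k,l}\in[c,1].
\end{equation}
Moreover, for every $n$ and every test function $F$ of order $n$, with $C$ independent of $n$ and $F$,
\begin{equation}\label{e:law}
\big|\E\,\omega_{H_N}(F)-\E\,\omega_{\widetilde H_N}(F)\big|\le Cn^3N^{2-P/2}.
\end{equation}
\end{theorem}

\begin{proof}
Sum Proposition \ref{p:step} over $l=0,\dots,K-2$. We have $K\ep^3\sim\gamma N\ep$, while $\sum_l\ep\sqrt N/(l+1)=O(\ep\sqrt N\ln N)=o(N\ep)$. Lemma \ref{l:det} bounds $\Delta_N$. If $n\ep\sqrt N>1$, then \eqref{e:law} is trivial because $|F|\le1$.
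\end{proof}

\begin{corollary}\label{c:couple}
Let $P\ge6$ and $n=o(N^{(P-4)/6})$. The two systems, each with $n$ replicas, can be coupled so that $Z(H_N)/Z(\widetilde H_N)\to1$ in probability and, with probability tending to one, they have the same $\xi^1$ and the same $n$ replicas. For $P=4$, the difference $\E\ln Z(H_N)-\E\ln Z(\widetilde H_N)$ stays between two positive constants.
\end{corollary}

\begin{proof}
Let $A\subset\mathbb R\times\Sigma^{n+1}$ be closed, and let $A^\lambda$ be its enlargement by $\lambda\le1$ in the first coordinate. Mollification gives a function between $1_A$ and $1_{A^\lambda}$ whose first four $x$-derivatives are $O(\lambda^{-4})$. By \eqref{e:law}, the probability of $A$ in one system is at most that of $A^\lambda$ in the other plus $C\lambda^{-4}n^3N^{2-P/2}$. Choose $\lambda=(n^3N^{2-P/2})^{1/5}\to0$ and apply Strassen's coupling theorem \cite{Strassen}. The last assertion is \eqref{e:main}.
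\end{proof}

\section{Second step: Guerra's bound and the Mattis magnetizations}\label{s:guerra}

To evaluate $\Delta_N$ we need the Gibbs measure along the whole interpolation. We first locate the Mattis magnetizations.

\begin{definition}
Let $\Lambda(u)=vu^P$. For a probability measure $\zeta$ on $[0,1]$ with distribution function $\alpha$, let $\Phi=\Phi_\zeta(u,x)$ solve
\[
\partial_u\Phi=-\tfrac12\Lambda''(u)\big(\Phi_{xx}+\alpha(u)\Phi_x^2\big),\qquad\Phi(1,x)=\ln2\cosh x .
\]
Put $\cP(\zeta,h)=\Phi_\zeta(0,h)-\frac12\int_0^1u\Lambda''(u)\alpha(u)\,du$ and $\cP(h)=\min_\zeta\cP(\zeta,h)$. The Cole--Hopf transformation also defines $\cP(\zeta,h)$ for signed measures with finitely many atoms. Finally,
\[
f(m)=\cP(Pbm^{P-1})-(P-1)bm^P,\qquad \A=\max_{0\le m\le1}f(m).
\]
For a maximizer $\bar m$ we write $\bar h=Pb\bar m^{P-1}$.
\end{definition}

Let $G_0$ be a centered Gaussian field with covariance $N\Lambda(q_{12})$, and let $G_h=G_0+h\sum_i\sigma_i$. We use the following known results.
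\begin{enumerate}
\item[(P1)] $N^{-1}\E\ln Z(G_h)\to\cP(h)$ \cite{T06}. For all $\zeta$ and all fields $h_i$, $\E\ln Z(G_0+\sum_ih_i\sigma_i)\le\sum_i\cP(\zeta,h_i)$ \cite{Guerra,Tbook}.
\item[(P2)] The minimizer $\zeta_h$ is unique \cite{ACm}. The function $\cP$ is $C^1$ in $(v,h)$, with $\partial_v\cP=\frac12(1-\int u^Pd\zeta_h)$ and $\cP'(h)=\partial_x\Phi_{\zeta_h}(0,h)$ \cite{Pdiff,Tbook,Chen14}.
\item[(P3)] $\Phi_\zeta$ is even in $x$ and, with its $x$-derivatives, continuous in $\zeta$; these derivatives are bounded \cite{ACp}. Also $0\le\Phi_{xx}\le1-\Phi_x^2$, an inequality preserved by each Cole--Hopf step.
\item[(P4)] The support of $\zeta_0$ contains $0$ \cite{ACp}. If $h,\eta>0$, then $\E\,\omega_{G_h}(q_{12}\le\min\operatorname{supp}\zeta_h-\eta)\le Ce^{-cN}$. This is Talagrand's positivity theorem; see \cite[Theorem 7]{Chen17}.
\item[(P5)] Let $u\ge0$ be a possible overlap. Let $\zeta$ be a signed measure with finitely many atoms, and suppose that $\frac12\alpha1_{[0,u)}+\alpha1_{[u,1]}$ is a probability distribution function on $[0,1]$, where $\alpha(s)=\zeta([0,s])$. Then
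\[
\Xi_N(u,h):=\frac1N\E\ln\sum_{q_{12}=u}e^{G_h(\sigma^1)+G_h(\sigma^2)}\le2\cP(\zeta,h).
\]
This is the Guerra--Talagrand bound \cite[Theorem 6]{Chen17} with zero Lagrange multiplier, and with auxiliary fields that are identical below $u$ and independent above $u$.
\end{enumerate}

\begin{remark}
We have $f'(m)=P(P-1)bm^{P-2}[\cP'(Pbm^{P-1})-m]$, and $\cP'(h)\le\min(h,1)$ for $h\geq0$ by (P2) and (P3). So every maximizer satisfies $\bar m=\cP'(\bar h)\le\bar h$, and
\begin{equation}\label{e:gap}
\bar m=0\qquad\text{or}\qquad\bar m\ge(Pb)^{-1/(P-2)}>\delta .
\end{equation}
At fixed $v$, $\A$ is locally Lipschitz in $b$, and its derivative, where it exists, equals $\bar m^P$ for every maximizer. Hence the maximizer is unique for almost every $(\beta,\gamma)$.
\end{remark}

\begin{lemma}\label{l:ghs}
The function $x\mapsto\Phi_\zeta(0,\sqrt x)$ is concave on $[0,\infty)$.
\end{lemma}

\begin{proof}
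This is a known inequality of GHS type (compare \cite{EMN} and \cite[(3.1b)]{Z2}). By (P3) we may take $\zeta$ with finitely many atoms. The bounded function $\psi=\Phi_{xxx}$ solves
\[
-\partial_u\psi=\tfrac12\Lambda''\big(\psi_{xx}+2\alpha\Phi_x\psi_x+6\alpha\Phi_{xx}\psi\big).
\]
It vanishes at $x=0$ and is nonpositive for $u=1$, $x\ge0$. By the maximum principle, $\psi\le0$ for $x\ge0$. Thus $\Phi_x(0,x)/x$ is nonincreasing for $x>0$, which is the claim.
\end{proof}

\begin{lemma}\label{l:back}
Let $B=\sum_{\mu\in I}U^\mu+\sum_{\mu\in I'}Y^\mu$ with $I,I'$ disjoint and $|I|+|I'|=K-O(1)$. For $r\in\{1,2\}$ and a nonzero finite measure $\pi$ on $\Sigma^r$, put $\mathcal L(B)=\ln\int\exp\big(\sum_{s\le r}B(\sigma^s)\big)d\pi$. For each $\eta>0$, the event $|\mathcal L(B)-\E\mathcal L(G_0)|\le\eta N$ is overwhelming, uniformly in $I,I',\pi$.
\end{lemma}
The proof is in Appendix \ref{a:back}. In what follows, $\mu$ and $\nu$ run over the Boolean patterns present in $H_{k,l}$, and
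\[
S_\mu(\eta)=\big\{\sigma:\ \big||m_\mu|-\bar m\big|\le\eta,\quad |m_\nu|\le\eta\ \text{ for all }\nu\ne\mu\big\}.
\]

\begin{theorem}\label{t:macro}
For each $\eta>0$ the following events are overwhelming, uniformly in $k,l$.
\begin{enumerate}
\item[(i)] $|N^{-1}\ln Z_{k,l}-\A|\le\eta$.
\item[(ii)] If the maximizer $\bar m$ is unique, the Gibbs measure of $H_{k,l}$ gives mass at most $e^{-c(\eta)N}$ to the complement of $\bigcup_\mu S_\mu(\eta)$.
\end{enumerate}
In particular, by Lemma \ref{l:basic}(d), $\A_N\to\A$.
\end{theorem}

\begin{proof}
Work on $\Omega$. Let $J\ni1$ be a set of at most $L+3$ Boolean patterns, and put $B_J=\sum_{I\setminus J}U^\mu+\sum_{I'\setminus J}Y^\mu$. This field is independent of the patterns in $J$. Since wells are nonnegative and $x^P$ is convex,
\[
H_{k,l}\ge bNm_1^P+B_{\{1\}}-C\ge N\big[\bar hm_1-(P-1)b\bar m^P\big]+B_{\{1\}}-C .
\]
Lemma \ref{l:back}, (P1) and the change of variables $\sigma_i\to\xi_i^1\sigma_i$ give the lower bound in (i).

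In the other direction, if $W^\mu(\sigma)=0$ for all $\mu\notin J$, then
\begin{equation}\label{e:upper}
H_{k,l}(\sigma)\le bN\sum_{\mu\in J}m_\mu^P+B_J(\sigma)+C .
\end{equation}
Fix a value $\mathbf m$ of $(m_\mu)_{\mu\in J}$, and let $Z_{J,\mathbf m}$ be the contribution to $Z_{k,l}$ of such configurations with this value. Put
\[
r=|\mathbf m|_2,\qquad h=Pbr^{P-1},\qquad h_i=Pbr^{P-2}\sum_{\mu\in J}m_\mu\xi_i^\mu .
\]
The patterns are almost orthogonal on $\Omega$. So, for attainable values, $r\le1+o(1)$ and $N^{-1}\sum_ih_i^2=h^2+o(1)$. Each configuration counted in $Z_{J,\mathbf m}$ has $\sum_ih_i\sigma_i=NPbr^P$. Hence
\[
\ln Z_{J,\mathbf m}\le Nb|\mathbf m|_P^P-NPbr^P+\ln Z\Big(B_J+\sum_ih_i\sigma_i\Big)+C .
\]
Apply Lemma \ref{l:back} conditionally on the patterns in $J$, then (P1) with $\zeta=\zeta_h$, then Lemma \ref{l:ghs} with Jensen's inequality. There are polynomially many pairs $(J,\mathbf m)$. So for any $\eta'>0$ it is overwhelming that all of them satisfy
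\begin{equation}\label{e:slice}
N^{-1}\ln Z_{J,\mathbf m}\le f(r)-b\big(|\mathbf m|_2^P-|\mathbf m|_P^P\big)+\eta' .
\end{equation}
Every $\sigma$ is counted for the set $J$ formed by $1$, by the wells of $\sigma$, and by the indices of its two largest $|m_\mu|$; in the tensor case $J=\{1\}$. Since $|\mathbf m|_P\le|\mathbf m|_2$, the upper bound in (i) follows.

The two norms are equal only if $\mathbf m$ has at most one nonzero coordinate. Suppose $\bar m$ is unique. By compactness, the right side of \eqref{e:slice} is then at most $\A-c+\eta'$, with $c=c(\eta)>0$, unless $\mathbf m$ is within $\eta$ of $\pm\bar m$ times a coordinate vector. For the above choice of $J$, this last condition puts $\sigma$ in some $S_\mu(\eta)$. Taking $\eta'$ small and using (i) proves (ii).
\end{proof}

\begin{remark}\label{r:lambda}
Suppose $l/K\to t$ and multiply the fields $Y^\mu$, $\mu\in I'$, by a constant $\lambda>0$. The proofs of Lemma \ref{l:back} and of (i) are unchanged, with $v$ replaced by $v(1-t+t\lambda^2)$.
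\end{remark}

\begin{corollary}\label{c:bare}
If $\bar m=0$ is the unique maximizer, Theorem \ref{t:main} and Corollary \ref{c:couple} remain true with $\widetilde H_N$ replaced by the bare $P$-spin glass $G=\sum_{\mu\ge2}Y^\mu$.
\end{corollary}

\begin{proof}
Let $V=X^11_{\{|m_1|\le\delta/2\}}$. Then $\widetilde H_N\ge G+V$, with equality on $S_1(\delta/2)$. By Theorem \ref{t:macro}(ii), on an overwhelming event the log-partition functions and Gibbs measures of these two exponents differ by $O(e^{-cN})$. Lemma \ref{l:basic}(d) controls the complement. The field $V$ is bounded below and independent of $G$, and the computation of Lemma \ref{l:basic}(a) gives $\E\,\omega_G(e^{|V|}-1)=O(\ep)$. So removing $V$ changes $\E\ln Z$ by $O(\ep)$ and $\langle F\rangle$ by $O(n\ep)$. Both errors are negligible in \eqref{e:main} and \eqref{e:law}.
\end{proof}

\section{The structure of the glassiness}\label{s:glass}

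\subsection{RS and 1-RSB scenarios}

The following condition concerns only the deterministic variational problem.

\begin{definition}\label{d:stable}
The point $(\beta,\gamma)$ is \emph{one-step stable} if $\bar m$ is unique and $\bar\zeta=\zeta_{\bar h}$ has one of the following forms.
\begin{itemize}
\item RS: $\bar\zeta=\delta_{\bar q_1}$. We then set $\bar q_2=\bar q_1$ and choose $\theta\in(0,1)$ arbitrarily.
\item 1-RSB: $\bar\zeta=\theta\delta_{\bar q_1}+(1-\theta)\delta_{\bar q_2}$, with $\bar q_1<\bar q_2$ and $0<\theta<1$, and
\[
D(u):=\partial_s\cP\big((1-s)\bar\zeta+s\delta_u,\bar h\big)\big|_{s=0}>0\qquad\text{for all }u\in(\bar q_1,1]\setminus\{\bar q_2\}.
\]
\end{itemize}
Put $T=[\bar q_1,1]$ in the first case and $T=\{\bar q_1,\bar q_2\}$ in the second.
\end{definition}

Minimality of $\bar\zeta$ always gives $D\ge0$, so the 1-RSB case only asks for strictness.

\begin{lemma}\label{l:loc}
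Assume one-step stability and $l/K\to t>0$. Under $\langle\cdot\rangle_{k,l}$, the distance from $|q_{12}|$ to $T$ tends to zero in probability. If $\bar m>0$, so does the negative part of $q_{12}q_{13}q_{23}$.
\end{lemma}
The proof is in Appendix \ref{a:loc}.

\begin{lemma}\label{l:gg}
Assume that $\bar m$ is unique and $l/K\to t>0$, and let $z=\int u^Pd\zeta_{\bar h}$. For every bounded function $\phi$ of the overlaps of $n$ replicas,
\begin{equation}\label{e:gg}
n\langle\phi\,q_{1,n+1}^P\rangle_{k,l}=z\langle\phi\rangle_{k,l}+\sum_{s=2}^n\langle\phi\,q_{1s}^P\rangle_{k,l}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $G=\sum_{\mu\in I'}Y^\mu$. By (P2) and the uniqueness of $\bar m$, $\A$ is differentiable in $v$ at fixed $b$, with derivative $(1-z)/2$. By Remark \ref{r:lambda}, $N^{-1}\ln\omega_{H_{k,l}}(e^{(\lambda-1)G})$ converges in probability to a function of $\lambda$ that vanishes at $1$ and has derivative $tv(1-z)$ there. The exponential Markov inequality gives $G(\sigma^1)/N\to tv(1-z)$ in probability, and Lemma \ref{l:basic}(d) upgrades this to $L^1$. On the other hand, Gaussian integration by parts gives
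\[
\frac1N\langle\phi\,G(\sigma^1)\rangle_{k,l}=tv\Big\langle\phi\Big(1+\sum_{s=2}^nq_{1s}^P-nq_{1,n+1}^P\Big)\Big\rangle_{k,l}+o(1).
\]
Equating the two evaluations yields \eqref{e:gg}.
\end{proof}

\begin{theorem}\label{t:rsb}
At a one-step stable point the following hold for both networks.
\begin{enumerate}
\item[(i)] Under $\E\,\omega_{H_N}$, $\max_\mu|m_\mu|\to\bar m$ in probability, and the law of $|q_{12}|$ converges to $\theta\delta_{\bar q_1}+(1-\theta)\delta_{\bar q_2}$.
\item[(ii)] In the 1-RSB case the whole array $(|q_{rs}|)_{r\ne s}$ converges in law. In the limit the replicas are partitioned into clusters with Poisson--Dirichlet weights of parameter $\theta$. The overlap is $\bar q_2$ within a cluster and $\bar q_1$ between clusters.
\item[(iii)] With $Q_i=\bar q_i^{P/2}$, the coefficient $\Delta_N$ in \eqref{e:main} converges to
\[
\Delta=1-3\theta Q_1^2-3(1-\theta)Q_2^2+2\theta^2Q_1^3+3\theta(1-\theta)Q_1^2Q_2+(1-\theta)(2-\theta)Q_2^3 .
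\]
\end{enumerate}
\end{theorem}

\begin{proof}
The assertion on the magnetizations is Theorem \ref{t:macro}(ii). For the overlaps, first let $l/K\to t>0$ and take any subsequential limit in law of $(q_{rs})$ under $\langle\cdot\rangle_{k,l}$. Lemma \ref{l:gg} with $n=1$ gives $\E q_{12}^P=z$. In the RS case, Lemma \ref{l:loc} gives $|q_{12}|\ge\bar q_1$, so $|q_{12}|=\bar q_1$ almost surely.

In the 1-RSB case, $|q_{rs}|\in\{\bar q_1,\bar q_2\}$ for $r\neq s$. Write $r\sim s$ if $r=s$ or $|q_{rs}|=\bar q_2$. By the Dovbysh--Sudakov representation \cite{Pbook}, $q_{rs}=x_r\cdot x_s$ for $r\ne s$, where the $x_r$ are sampled independently from a random measure on a separable Hilbert space. By continuity, $|x\cdot x'|\le\bar q_2$ for all $x,x'$ in its support, including $x=x'$. So $r\sim s$, for $r\ne s$, means that $x_r=\pm x_s$ and $|x_r|^2=\bar q_2$. In particular, $\sim$ is an equivalence relation.

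Since $q_{rs}^P$ is an affine function of $1_{\{r\sim s\}}$, identity \eqref{e:gg} says the following. Given the partition of the first $n$ replicas, replica $n+1$ joins a given cluster of size $j$ with probability $(j-\theta)/n$. This is the Chinese restaurant rule, which generates the Poisson--Dirichlet partition of parameter $\theta$. The limit of the absolute overlaps is therefore the one stated, for every $t>0$.

To reach the network itself, sum \eqref{e:step2} over the first $l=\lfloor tK\rfloor$ exchanges. Since $K\ep^3\le C$ for every $P\ge4$, any bounded function $\phi$ of finitely many overlaps satisfies
\[
\big|\langle\phi\rangle_{K-1,0}-\langle\phi\rangle_{K-1-l,l}\big|\le C_\phi\,t+o(1).
\]
Letting $N\to\infty$ and then $t\to0$ proves (i) and (ii).

For (iii), return to $t>0$. In the limit, $q_{12}q_{13}q_{23}\ge0$. For $\bar m>0$ this is Lemma \ref{l:loc}. For $\bar m=0$ we have $\bar q_1=0$ by (P4), so the product vanishes unless $x_1,x_2,x_3$ agree up to sign, and then it is nonnegative. Three replicas form three, two or one clusters with probabilities
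\[
\theta^2,\qquad\tfrac32\theta(1-\theta),\qquad\tfrac12(1-\theta)(2-\theta).
\]
Hence $\langle\det Q\rangle_{k,l}\to\Delta$ whenever $l/K\to t>0$. Dominated convergence in $t$ gives $\Delta_N\to\Delta$.
\end{proof}

\begin{remark}
At a one-step stable point, with $J_1,J_2$ standard Gaussian, the limiting pressure is
\begin{align*}
\A={}&\ln2+\frac1\theta\E_1\ln\E_2\cosh^\theta\Big(\bar h+J_1\sqrt{\Lambda'(\bar q_1)}+J_2\sqrt{\Lambda'(\bar q_2)-\Lambda'(\bar q_1)}\Big)-(P-1)b\bar m^P\\
&+\frac v2\Big[1-P\bar q_2^{P-1}+(P-1)\big(\theta\bar q_1^P+(1-\theta)\bar q_2^P\big)\Big].
\end{align*}
For the tensor network $v=\gamma\beta'^2/2$, and this is the formula of \cite[Theorem 2]{AAAB} at $\bar p_i=\beta'\bar q_i^{P/2}$. For the Boolean network, $\gamma$ has to be replaced there by $\gamma P!/2$.
\end{remark}

\subsection{The overlap of the soft variables}

In the tensor network, the Hubbard--Stratonovich transformation introduces variables $\tau_\mu$, $\mu\ge2$. Given $\sigma$, they are independent Gaussians with means $\sqrt{\beta'\ep}\,g_\mu(\sigma)$ and unit variance. Their overlap, rescaled as in \cite{AAAB}, is $p_{12}=(\ep K)^{-1}\sum_\mu\tau_\mu^1\tau_\mu^2$.

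\begin{proposition}
For all $\beta,\gamma>0$, $p_{12}-\beta'q_{12}^{P/2}\to0$ in probability.
\end{proposition}

\begin{proof}
Since $K/N\to\infty$, Bernstein's inequality and a union bound over $4^N$ pairs show that $K^{-1}\sum_\mu g_\mu(\sigma^1)g_\mu(\sigma^2)-q_{12}^{P/2}\to0$ in probability, uniformly on $\Sigma^2$. Given the patterns and the replicas, $p_{12}$ then has mean $\beta'q_{12}^{P/2}+o(1)$ and variance $O(1/(K\ep^2))=O(1/N)$.
\end{proof}

At a one-step stable point, $|p_{12}|$ therefore has the limit law $\theta\delta_{\bar p_1}+(1-\theta)\delta_{\bar p_2}$. This completes the proof of the ansatz of \cite{AAAB}, up to the signs imposed by the symmetry $\sigma\to-\sigma$.

\subsection{Regions of stability}

For the Gaussian model in zero field, Zhou \cite{Z1}, \cite[Theorem 1.1]{Z2} proved that there are thresholds $0<v_1<v_2<\infty$, depending on $P$, with the following properties. The measure $\zeta_0$ equals $\delta_0$ for $v\le v_1$, has two atoms for $v_1<v\le v_2$, and has an interval in its support for $v>v_2$. For $v_1<v<v_2$, $D$ is positive away from the two atoms \cite[Propositions 3.2, 3.3 and (3.22)]{Z2}. These results are used only in the next statement.

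\begin{corollary}
Suppose that $\bar m$ is unique. Then Theorem \ref{t:rsb} applies in each of the following cases:
\begin{enumerate}
\item[(a)] $\bar m=0$ and $v<v_2$;
\item[(b)] $vP(P-1)(1-\bar m^2)<1$.
\end{enumerate}
If $\bar m=0$ and $v>v_2$, then $\cP(\zeta,0)>\A$ for every $\zeta$ with at most two atoms.
\end{corollary}

\begin{proof}
Case (a) and the last assertion follow from Zhou's results and the uniqueness in (P2). For (b), let $\Gamma(u)=\E\Phi_x(u,\mathsf x_u)^2$, where $\mathsf x$ is the optimal diffusion for $\bar\zeta$ started at $\bar h$. By \cite[Proposition 1 and Lemma 1]{Chen17}, $\Gamma(u)=u$ on the support of $\bar\zeta$, and $\Gamma'(u)=\Lambda''(u)\E\Phi_{xx}(u,\mathsf x_u)^2$. Since $\Gamma(0)=\bar m^2$, (P3) gives $0\le\Gamma'\le\Lambda''(1)(1-\bar m^2)<1$. So $\Gamma$ has only one fixed point, and $\bar\zeta$ has one atom.
\end{proof}

By \eqref{e:gap}, $\bar m=0$ is the unique maximizer whenever $Pb<1$. Varying $\gamma$ then shows that (a) contains an open 1-RSB region for every even $P\ge4$. Case (b) contains retrieval states: for $b>\ln2$ and small $\gamma$ one has $\A\ge b>\ln2+v/2\ge f(0)$.

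\section{Conclusions and outlooks}

The identification of a dense Hebbian network with a hard $P$-spin glass holds in every phase, with an error in the pressure of order exactly $N^{1-P/2}$. For $P\ge6$ it extends to the law of the partition function itself and to the law of the replicas. Outside the retrieval region, any limit law for the overlaps of the Gaussian model thus passes to the network, including under full replica symmetry breaking. For $P=4$ the Hebbian structure leaves a positive contribution of order one in $\E\ln Z$.

We have identified the limit of $\Delta_N$ only at one-step stable points; elsewhere Theorem \ref{t:main} gives two-sided bounds. Our results concern equilibrium at fixed positive temperature. Metastable retrieval states, and the ground state at the same precision, are not treated.

\appendix

\section{Proof of Lemma \ref{l:basic}}\label{a:basic}

In both networks $X=b\ep\,\psi_N(y)$, where $\psi_N$ is a monic polynomial of degree $d$ whose coefficients converge to those of the Hermite polynomial $\mathrm{He}_d$. In the tensor case $y=g_\mu$ and $\psi_N=\mathrm{He}_2$. In the Boolean case $y=\sqrt N\,m_\mu$, and the claim follows from the recursion $s_{j+1}=s_1s_j-j(N-j+1)s_{j-1}$ for the sums $s_j$ of $x_{i_1}\cdots x_{i_j}$ over distinct indices. In both cases $\E e^{y^2/3}\le\sqrt3$ and $\E\,y(\sigma^1)y(\sigma^2)=q_{12}^{P/d}$.

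(a) Since $d$ is even, $X\ge-C$. The first two assertions follow from the form of $w$. Also $|U|\le|X|\le C\ep(1+|y|)^d$. In the Boolean case, $U\ne0$ forces $|m_\mu|<\delta$ by \eqref{e:well}, and then
\[
2|X|\le2b\delta^{P-2}y^2+C\le y^2/4+C .
\]
In the tensor case $2|X|\le y^2/4+C$ holds everywhere for large $N$. This gives the bound for $U$. The bound for $Y$ is immediate.

(b) We have $U=X$ in the tensor case. In the Boolean case $|X|\le bN$, and $\mathbb P(U(\sigma)\ne X(\sigma))\le2e^{-N\delta^2/8}$ by \eqref{e:well}. So we may replace $U$ by $X$, which is centered and has the covariance of $Y$. For the third moment, by compactness it suffices to consider triples whose overlaps converge. The vector $(y(\sigma^r))_{r\le3}$ then converges, with all its moments, to a Gaussian vector with unit variances and correlations $c_{rs}=\lim q_{rs}^{P/d}$. For that vector, Wick's formula gives $\E\prod_r\mathrm{He}_d(y_r)=\kappa(c_{12}c_{13}c_{23})^{d/2}$.

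(c) The conditions on $\xi^\mu\cdot\xi^\nu$ and on $\|Y^\mu\|$ fail with probability at most $2K^2e^{-\sqrt N/2}+K2^{N+1}e^{-c/\ep^2}$, and $\ep^{-2}\ge N^2$. Suppose they hold and $M(\sigma)=j$. The sum of $m_\mu^2$ over these $j$ patterns is at most the norm of their normalized Gram matrix. Hence $j\delta^2/4\le1+jN^{-1/4}$, and $j\le L:=\lceil8/\delta^2\rceil$.

(d) By (a) and (b), $\E e^{\pm U(\sigma)}\le e^{C\ep^2}$. Independence and a sum over $\sigma$ give
\[
\E\exp\Big\|\sum_{\mu\in I}U^\mu\Big\|\le2^{N+1}e^{CK\ep^2}\le e^{CN},
\]
which implies the claim for $U$. The same argument applies to $Y$. Finally, $\|\sum W^\mu\|\le bN\|M\|$, and $\E\|M\|^2\le L^2+K^2\mathbb P(\Omega^c)\le C$. \qed

\section{Proof of Lemma \ref{l:det}}\label{a:det}

Let $H=H_{k,l}$, $\omega=\omega_H$ and $R=(q_{rs})_{r,s\le3}$. The matrix $Q$ is an entrywise power of the correlation matrix $R$. The inequalities of Hadamard and Oppenheim give
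\begin{equation}\label{e:gram}
1\ge\det Q\ge\det R=N^{-2}\operatorname{dist}\big(\sigma^2,\operatorname{span}(\sigma^1)\big)^2\operatorname{dist}\big(\sigma^3,\operatorname{span}(\sigma^1,\sigma^2)\big)^2 .
\end{equation}
Let $\sigma^{(i)}$ be $\sigma$ with spin $i$ flipped, and put $\varphi_i=\frac12[H(\sigma)-H(\sigma^{(i)})]$. The conditional variance of $\sigma_i$ given the other spins is $\cosh^{-2}\varphi_i$. Put $\chi=N^{-1}\sum_i\omega(\cosh^{-2}\varphi_i)$. Let $\Pi$ be an orthogonal projection of rank at most two. The $i$-th coordinate of $\sigma-\Pi\sigma$ is $(1-\Pi_{ii})\sigma_i$ plus a function of the other spins, so
\[
\omega\big(|\sigma-\Pi\sigma|_2^2\big)\ge\sum_i(1-\Pi_{ii})^2\,\omega(\cosh^{-2}\varphi_i)\ge N\chi-4 .
\]
Averaging \eqref{e:gram} over $\sigma^3$ and then over $\sigma^2$ gives $\omega(\det Q)\ge(\chi-4/N)_+^2$. It remains to show that $\E\chi\ge c$.

Conditioning on the other spins shows that $\omega(1/\cosh\varphi_i)=\omega(e^{-\varphi_i})$. By Jensen's inequality,
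\[
\E\chi\ge\exp\Big(-\frac2N\,\E\max_\sigma\sum_i\varphi_i(\sigma)\Big).
\]
Write $H=H^0+\sum_{I'}W^\mu$. The function $H^0$ is a multilinear polynomial of degree at most $P$, bounded by $\|H^0\|$ on $[-1,1]^N$. Its contribution to $\sum_i\varphi_i$ is $\partial_tH^0(t\sigma)|_{t=1}$. By Markov's inequality for polynomials, this is at most $P^2\|H^0\|$, and $\E\|H^0\|\le CN$ by Lemma \ref{l:basic}(d).

In the Boolean case a flip changes $X^\mu$ by at most $2bP$. Hence $W^\mu(\sigma)-W^\mu(\sigma^{(i)})\le4bP\,1_{\{W^\mu(\sigma)>0\}}$, and the wells contribute at most $2bPN\|M\|$. Altogether $\E\max_\sigma\sum_i\varphi_i\le CN$. \qed

\section{Proof of Lemma \ref{l:back}}\label{a:back}

Fix an index $\mu$. Let $\omega$ be the Gibbs average on $\Sigma^r$ with reference measure $\pi$ and with the term $\mu$ removed from $B$. Let $V$ be $\sum_{s\le r}U^\mu(\sigma^s)$ or $\sum_{s\le r}Y^\mu(\sigma^s)$. It is independent of $\omega$, and Lemma \ref{l:basic}(a) gives $\E|V|^je^{|V|}\le C_j\ep^j$. Inserting the term $\mu$ adds $\ln\omega(e^V)$ to $\mathcal L$.

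Expand $\ln\omega(e^{tV})$ to second order. The remainder has mean $O(\ep^3)$, by the argument for \eqref{e:mom} without the well. By Lemma \ref{l:basic}(b), replacing all the $U^\mu$ by $Y^\mu$ therefore changes $\E\mathcal L$ by $O(K\ep^3)=o(N)$. The resulting Gaussian field has covariance $N\Lambda(q_{12})+o(N)$, uniformly. Gaussian interpolation then gives $\E\mathcal L(B)=\E\mathcal L(G_0)+o(N)$, uniformly in $\pi$.

For the fluctuations, let $j\ge2$. The function $x(\ln x)^j$ is convex on $[1,\infty)$, so
\[
|\ln\omega(e^V)|^j\le\big(\ln\omega(e^{|V|})\big)^j\le\omega\big(|V|^je^{|V|}\big).
\]
Reveal the terms of $B$ one at a time. By this bound, each martingale difference of $\mathcal L(B)$ has $L^j$ norm at most $C_j\ep$. Burkholder's inequality bounds the $L^j$ norm of $\mathcal L(B)-\E\mathcal L(B)$ by $C_j\ep\sqrt K\le C_j'\sqrt N$. Since $j$ is arbitrary, Markov's inequality finishes the proof. \qed

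\section{Proof of Lemma \ref{l:loc}}\label{a:loc}

\emph{A Gaussian estimate.} Fix $\eta>0$. Let $\mathcal C$ be the set of $u\in[-1,1]$ with $\operatorname{dist}(u,T)\ge\eta$ if $\bar h>0$, and with $\operatorname{dist}(|u|,T)\ge\eta$ if $\bar h=0$. We claim that there is $c>0$ such that, for large $N$,
\begin{equation}\label{e:pair}
\Xi_N(u,\bar h)\le2\cP(\bar h)-c\qquad\text{for all possible overlaps }u\in\mathcal C .
\end{equation}
If $\bar h>0$ and $u\le\bar q_1-\eta$, this follows from (P4), (P1) and Jensen's inequality. If $\bar h=0$, then $\bar q_1=0$, and by symmetry we may take $u\ge0$. It remains to treat $u>\bar q_1$ in the 1-RSB case.

For $-\theta/2\le s<0$, the signed measure $\zeta_{s,u}=(1-s)\bar\zeta+s\delta_u$ is admissible in (P5). Indeed, let $\bar\alpha$ be the distribution function of $\bar\zeta$. The only condition to check is
\[
\tfrac12(1-s)\bar\alpha(u-)\le(1-s)\bar\alpha(u)+s,
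\]
and it holds because $\bar\alpha(u)\ge\theta$. The value $\cP(\zeta_{s,u},\bar h)$ is given by finitely many Cole--Hopf steps, so it is differentiable in $s$ and continuous in $u$. Since $D(u)>0$, it is smaller than $\cP(\bar h)$ for some small $s<0$, and it stays so near $u$. Compactness proves \eqref{e:pair}.

\emph{Two replicas near the same pattern.} Let $0<\eta'<\delta/2$. If $\bar m>0$, require also $\eta'<\bar m-\delta$, which \eqref{e:gap} allows, and put $S_\mu^+=S_\mu(\eta')\cap\{m_\mu>0\}$. If $\bar m=0$, put $S_\mu^+=S_\mu(\eta')$. By \eqref{e:well} and \eqref{e:upper}, on $S_\mu^+$ we have
\[
H_{k,l}\le B_{\{1,\mu\}}+N\big[\bar hm_\mu-(P-1)b\bar m^P+C\eta'\big]+C .
\]
Apply Lemma \ref{l:back} with $r=2$, conditionally on $\xi^\mu$, for each $\mu$ and each value of the overlap. By \eqref{e:pair}, on an overwhelming event the total Boltzmann weight of the pairs in $\bigcup_\mu(S_\mu^+)^2$ with $q_{12}\in\mathcal C$ is at most $\exp N(2\A-c/2+C\eta')$. Choose $\eta'$ small. By Theorem \ref{t:macro}(i), these pairs have exponentially small Gibbs probability.

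\emph{Replicas choose the same pattern.} This needs proof only for the Boolean network with $\bar m>0$. Condition on the patterns and let $G=\sum_{I'}Y^\mu$. Its covariance is $v_Ne_N(q_{12})N$, with $v_N\to tv>0$. So the covariance of $G(\xi^\mu)$ and $G(\sigma)$ is $(v_N/b)X^\mu(\sigma)$. Write $\omega=\omega_{H_{k,l}}$ and $W^1=w(X^1)$. Gaussian integration by parts gives
\[
\E\big[G(\xi^\mu)\,\omega(W^\mu)\big]=\frac{v_N}b\,\E\big[\omega(X^\mu W^\mu)-\omega(X^\mu)\omega(W^\mu)\big]\ge\frac{v_N}{4b}\Big\langle\big(W^\mu(\sigma^1)-W^\mu(\sigma^2)\big)^2\Big\rangle_{k,l},
\]
because $w$ is nondecreasing and $2$-Lipschitz. The sum of the left side over $\mu$ is at most
\[
\E\Big[\max_\mu|G(\xi^\mu)|\ \Big\|\sum_\mu W^\mu\Big\|\Big]\le CN\sqrt{N\ln N}.
\]
If $\sigma^1\in S_\mu(\eta')$ and $\sigma^2\in S_\nu(\eta')$ with $\nu\ne\mu$, then \eqref{e:well} gives $W^\mu(\sigma^1)\ge2aN$ and $W^\mu(\sigma^2)=0$. The probability that this happens for some $\mu\neq\nu$ is therefore $O(\sqrt{\ln N/N})$.

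\emph{Conclusion.} By Theorem \ref{t:macro}(ii), three replicas lie in a common $S_\mu(\eta')$ with probability tending to one. Flip each of them, if necessary, into $S_\mu^+$. Since $H_{k,l}$ is even, this preserves their Boltzmann weights. It also preserves $|q_{rs}|$ and $q_{12}q_{13}q_{23}$. After the flips the overlaps avoid $\mathcal C$ with probability tending to one. As $\eta$ is arbitrary and $T\subset[0,1]$, both assertions follow. \qed

\end{document}
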